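# Existence and optimality of Youden hyperrectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a completely crossed $b_1\times\cdots\times b_m$ set up with one unit in each cell. A Youden hyperrectangle (for $m=2$, a generalized Youden design) is an allocation of $v$ treatments which is a balanced block design with respect to each of the $m$ blocking factors. We prove that such a design exists if and only if the $m$ balanced block designs exist separately. In fact, any $m$ balanced block designs of the right sizes are the components of a single $m$-way design. No further condition on $v$, $m$ or the sides is needed.

We then show that, under the additive model, every Youden hyperrectangle with $m\ge3$ is A-optimal among all connected designs, and is D-optimal if $v\ne4$. The exception $v=4$ is needed for every $m$.

## 1 Introduction

In a given multi-way heterogeneity set up, the C-matrix of a design depends only on its treatment-versus-block-factor incidence matrices. The search for an optimal design therefore has two parts. One has to find the best incidence matrices, and one has to show that they all come from one allocation of treatments. The second part is usually handled by algebraic constructions. For instance, Bagchi and Bagchi (2020) use finite fields to obtain designs with highly structured incidence matrices in nearly orthogonal set ups, and study their optimality within equireplicate classes.

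Here we take up both parts in the completely crossed set up, where that line of work began. Kiefer (1975a) proved that a row-column design whose rows and columns both form balanced block designs, called a generalized Youden design (GYD), is A- and E-optimal, and is D-optimal unless $v=4$. Cheng (1978) introduced the $m$-way analogue, the Youden hyperrectangle (YHR). He proved its E-optimality, and its A- and D-optimality when $m\ge3$ and all sides are equal.

An obvious necessary condition for the existence of these designs is that each component block design exists. Smith and Hartley (1948) showed that this is sufficient for Youden squares, and the theorem of Agrawal (1966) covers GYDs with a side divisible by $v$. Beyond this regular case, families have been obtained by patchwork (Kiefer 1975b) and from finite fields and geometries (Ruiz and Seiden 1974, Seiden and Wu 1978). Ash (1981) tabulated designs with $v\le25$ and sides at most $50$, and Cheng (1979) gave constructions in higher dimensions. To our knowledge, the sufficiency of the obvious condition has remained open, even for $m=2$.

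We prove that it is always sufficient [see Theorem 5.1 and Corollary 5.1]. Thus the existence problem for GYDs and YHRs reduces entirely to that for balanced incomplete block designs. We also remove the assumption of equal sides from Cheng's theorem, apart from D-optimality for $v=4$, which can fail [see Theorems 5.2 and 5.3].

Section 2 contains the definitions and Section 3 the tools, of which the main one is the list colouring method of Galvin (1995). In Section 4 we construct two-way arrays with prescribed rows and columns. Section 5 treats the $m$-way set up. An arithmetical lemma is proved in the Appendix.

## 2 Preliminaries

**Notation 2.1** (a) There are $m\ge2$ blocking factors, the $l$th having $b_l\ge2$ levels. There is one unit for each of the $n=b_1\cdots b_m$ level combinations. A design $d$ assigns to each unit a member of the set $S$ of $v\ge2$ treatments. We put $r=n/v$.

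(b) $N_l$ is the $v\times b_l$ matrix whose $(t,j)$th entry is the number of units having treatment $t$ and level $j$ of factor $l$. The vector of replication numbers is $\mathbf r=(r_t)$, and $R=\operatorname{diag}(\mathbf r)$.

(c) For a multiset $F$ of treatments, $F(t)$ is the multiplicity of $t$. The multiset $aS+F$ has multiplicities $a+F(t)$.

We assume additive fixed effects and uncorrelated errors of equal variance. The C-matrix of $d$ is then (Cheng 1978)
$$C_d=R-\frac1n\sum_{l=1}^m b_lN_lN_l'+\frac{m-1}{n}\,\mathbf r\mathbf r'. \tag{2.1}$$
The design is connected if $C_d$ has rank $v-1$.

**Definition 2.1** (a) A $v\times b$ matrix $N$ of non-negative integers is *even* if it has constant row sums and constant column sums, and any two of its entries differ by at most $1$. It is *balanced* if, in addition, the off-diagonal entries of $NN'$ are equal. Balanced matrices are the incidence matrices of balanced block designs.

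(b) A design is a *YHR* if $N_1,\dots,N_m$ are all balanced. A *GYD* is a YHR with $m=2$.

(c) Factor $l$ is *regular* if $v$ divides $n/b_l$, and *irregular* otherwise.

By a 2-design we mean a family of $k$-subsets of $S$, $0<k<v$, in which every treatment occurs $\rho$ times and every pair occurs $\lambda$ times. Repeated blocks and $k=1$ are allowed.

**Lemma 2.1** *Let $N$ be an even $v\times b$ matrix with column sums $av+k$, $0<k<v$. Then the columns of $N$ have the form $aS+F$, with $F$ a $k$-set. $N$ is balanced if and only if these sets form a 2-design. In that case $\lambda(v-1)=\rho(k-1)$ and $b\ge v$.*

**Proof :** All entries of $N$ are $a$ or $a+1$. Subtracting $a$ from each entry changes all entries of $NN'$ by the same amount. The last two assertions are the usual count and Fisher's inequality. $\Box$

## 3 Tools

The results of this section are known.

**Lemma 3.1** (de Werra 1971) *For any $q\ge1$, the edges of a bipartite multigraph can be coloured with $q$ colours so that a vertex of degree $x$ meets each colour $\lfloor x/q\rfloor$ or $\lceil x/q\rceil$ times.*

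Suppose we are given some multisets of treatments, each of size $q$. Join each multiset to its members and apply Lemma 3.1. This assigns the members of each multiset to $q$ positions, one per position, so that a treatment of total multiplicity $x$ occupies each position $\lfloor x/q\rfloor$ or $\lceil x/q\rceil$ times. We call this **spreading** the multisets over the $q$ positions.

**Lemma 3.2** (Galvin 1995; Borodin, Kostochka and Woodall 1997) *Consider a bipartite multigraph with parts $X,Y$, and a set $L(y)$ of colours for each $y\in Y$. Suppose one of the following holds.*

*(a) There is a proper edge colouring $\phi$ by positive integers whose values at each $y\in Y$ are at most $|L(y)|$.*

*(b) For some $c$, we have $\deg x\le c\le\deg y=|L(y)|$ for all $x\in X$, $y\in Y$.*

*Then there is a proper edge colouring in which the edges at each $y$ have colours from $L(y)$.*

**Proof :** (a) Say that an edge $e$ points to $e'$ if they share their end in $X$ and $\phi(e')<\phi(e)$, or share their end in $Y$ and $\phi(e')>\phi(e)$. An edge at $y$ points to fewer than $|L(y)|$ edges. By the stable marriage theorem, any set of edges contains a matching into which all its other members point. For each colour in turn, give that colour to such a matching among the uncoloured edges which may receive it. Whenever an edge is passed over, an edge to which it points is coloured. So every edge is eventually coloured.

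(b) While the largest degree $\Delta$ in $Y$ exceeds $c$, use Hall's theorem to match the vertices of degree $\Delta$ into $X$. Put $\phi=\Delta$ on this matching and delete it. Colour the remaining edges with $1,\dots,c$ by König's theorem. Now (a) applies. $\Box$

**Lemma 3.3** (Serfling 1974; see also Bardenet and Maillard 2015) *Let $Z$ be the number of marked objects in a uniformly random $k$-subset of $b$ objects, and let $\tau=k(b-k+1)/b$. Then $Ee^{s(Z-EZ)}\le e^{s^2\tau/8}$ for all real $s$.*

Hence a deviation of at least $\delta>0$ from the mean, in a given direction, has probability at most $\exp(-2\delta^2/\tau)$. For the difference of two independent variables of this kind, the same bound holds with the sum of their parameters in place of $\tau$.

Let $\mu_1,\dots,\mu_{v-1}$ be the positive eigenvalues of $C_d$ for a connected design $d$. A design is D-optimal if it maximises $\prod\mu_i$, and $\Phi_p$-optimal ($p>0$) if it minimises $\sum\mu_i^{-p}$. A-optimality is the case $p=1$.

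**Lemma 3.4** (Kiefer 1975a) *For a connected design and a convex function $f$ on $(0,\infty)$,*
$$\frac1{v-1}\sum_i f(\mu_i)\ \ge\ \frac1v\sum_t f\Big(\frac{v}{v-1}C_d(t,t)\Big).$$

**Proof :** Let $\xi_i$ be orthonormal eigenvectors for the $\mu_i$. Then $C_d(t,t)=\sum_i\mu_i\xi_i(t)^2$ and $\sum_i\xi_i(t)^2=(v-1)/v$. Apply Jensen's inequality and sum over $t$. $\Box$

## 4 Arrays with prescribed rows and columns

**Notation 4.1** In this section $b_1,b_2\ge v$, and $v$ divides $b_1b_2$.

(a) We write $b_l=a_lv+c_l$ with $0\le c_l<v$. Thus $a_l\ge1$, and $\kappa=c_1c_2/v$ is an integer.

(b) We are given *multisets* $\beta_1,\dots,\beta_{b_1}$ of size $c_2$ and *sets* $\gamma_1,\dots,\gamma_{b_2}$ of size $c_1$. Every treatment occurs $\rho_1$ times in the former and $\rho_2$ times in the latter, where
$$\rho_1=b_1c_2/v=a_1c_2+\kappa,\qquad \rho_2=b_2c_1/v=a_2c_1+\kappa .$$

(c) A *solution* is a $b_1\times b_2$ array whose $i$th row has content $a_2S+\beta_i$ and whose $j$th column has content $a_1S+\gamma_j$.

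(d) For a set $I$ of rows and a set $J$ of columns, $\beta_I=\sum_{i\in I}\beta_i$ and $\gamma_J=\sum_{j\in J}\gamma_j$.

### 4.1 Two ways of completing an array

**Lemma 4.1** *Suppose there is a partly filled array in which row $i$ has content $\beta_i$ and column $j$ has content $e_jS+\gamma_j$, for some integers $0\le e_j\le a_1$. Then there is a solution. The same holds with rows and columns interchanged.*

**Proof :** The empty cells form a bipartite graph in which each row has degree $a_2v$ and column $j$ has degree $(a_1-e_j)v$. Apply Lemma 3.1 with the $v$ treatments as colours. $\Box$

The next lemma is a flexible form of the patchwork of Kiefer (1975b).

**Lemma 4.2** *Let $I$ be a set of $c_1$ rows and $J$ a set of columns such that*
$$a_1|J|\ge\rho_1-\beta_I(t)\quad\text{for all } t. \tag{4.1}$$
*Suppose the rows in $I$ can be filled with their prescribed contents so that column $j$ receives exactly $\gamma_j$ if $j\in J$, and a submultiset of $a_1S+\gamma_j$ if $j\notin J$. Then there is a solution.*

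**Proof :** There are $a_1v$ other rows, in which $t$ must occur $a_1a_2v+\rho_1-\beta_I(t)$ times. Each column in $J$ still needs exactly $a_1S$. By (4.1), the columns outside $J$ therefore need at most $a_1a_2v$ further copies of $t$ in all. Spread what these columns need over the $a_1v$ rows. No row receives a treatment more than $a_2$ times, so no prescribed multiplicity is exceeded.

Each of these rows now needs a multiset of size $|J|$, and every treatment has total multiplicity $a_1|J|$ in these multisets. Spreading them over $J$ gives $a_1S$ to each column in $J$. $\Box$

### 4.2 Square arrays and long arrays

**Theorem 4.1** *There is a solution in each of the following cases.*

*(a) $b_1=b_2$.*

*(b) $a_1\ge2$ and every $\beta_i$ is a set.*

*(c) $a_1\ge3$.*

**Proof :** **Case 1: $\rho_1\ge\rho_2$.** This includes (a), where $\rho_1=\rho_2$. If $a_1\ge2$, then $\rho_1-\rho_2\le a_1c_2\le(a_1-1)b_2$, because $b_2\ge2c_2$. So in all cases we can choose integers $0\le e_j\le a_1-1$ with $\sum_je_j=\rho_1-\rho_2$.

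For a treatment $t$, form the multiset of columns in which $j$ has multiplicity $e_j+\gamma_j(t)\le a_1$. Its size is $\rho_1\ge a_1c_2$. List it with equal members adjacent and deal it cyclically into $a_1$ piles. The piles $L(t,1),\dots,L(t,a_1)$ are sets, each of size at least $c_2$.

Form a bipartite multigraph with the rows as $X$ and the pairs $(t,s)$ as $Y$. Each occurrence of $t$ in $\beta_i$ gives an edge from $i$ to one of the vertices $(t,s)$. There are $\rho_1$ such edges for each $t$, and we distribute them so that $(t,s)$ has degree $|L(t,s)|$. Every row has degree $c_2$, so Lemma 3.2 (b) applies.

If an edge from $i$ to $(t,s)$ gets colour $j$, put $t$ in cell $(i,j)$. No cell is used twice, and every member of $L(t,s)$ is used exactly once at $(t,s)$. So row $i$ receives $\beta_i$ and column $j$ receives $e_jS+\gamma_j$. Apply Lemma 4.1.

**Case 2: $\rho_1<\rho_2$.** Now $a_1\ge2$ and
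$$2\kappa\le c_2+\kappa\le a_1c_2<a_2c_1<a_2v. \tag{4.2}$$
Let $I$ be any $c_1$ rows and $J$ any $c_2+\kappa$ columns. Then (4.1) holds. Spread the sets $\gamma_j$, $j\in J$, over the rows in $I$. Since $|J|<a_2c_1$, no row receives a treatment more than $a_2$ times.

There are $q=a_2v-\kappa$ columns outside $J$, so $\gamma_J(t)\ge\rho_2-q$. The number of copies of $t$ still needed in the rows of $I$ is therefore
$$a_2c_1+\beta_I(t)-\gamma_J(t)\le q+\beta_I(t)-\kappa .$$
In (b) we have $\beta_I(t)-\kappa\le c_1-\kappa\le q$. In (c) we have $\beta_I(t)-\kappa\le a_1c_2<a_2v<2q$, by (4.2). In both cases at most $a_1q$ copies are needed. So, when we spread what these rows need over the $q$ columns, no column receives a treatment more than $a_1$ times. Apply Lemma 4.2. $\Box$

### 4.3 Unequal sides, both less than $2v$

Throughout this subsection $a_1=a_2=1$, $c_1>c_2>0$, and every $\beta_i$ is a set. We put $e=c_1-c_2=\rho_2-\rho_1$ and $x=c_1/v$.

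**Theorem 4.2** *If the $\beta_i$ form a 2-design and the $\gamma_j$ form a 2-design, then there is a solution.*

The proof rests on two lemmas.

**Lemma 4.3** *If $c_2\ge3v/5$, then there is a solution.*

**Proof :** We have $e\le c_1-\kappa\le\kappa$, since $\kappa\le c_2$ and $\kappa\ge3c_1/5$. Also $c_1-\kappa=x(v-c_2)\le v-c_2$. Hence $2v+c_1-\kappa\le3v-c_2\le4c_2$, that is,
$$\rho_2-2e\ge2(v-c_1+e). \tag{4.3}$$

We first fill rows $1,\dots,e$ with their prescribed contents, using in column $j$ only members of $\gamma_j$, each at most once. Suppose fewer than $e$ rows have been filled. Let $H$ be the bipartite graph of unused pairs $(j,t)$ with $t\in\gamma_j$. In $H$, columns have degree at least $c_1-e$ and treatments have degree at least $\rho_2-2e$.

Consider a non-empty $T\subseteq S$. If $|T|>v-c_1+e$, then every column is a neighbour of $T$. Otherwise $T$ has at least $2|T|$ neighbours, by (4.3). The next row has $b_2$ entries and contains no treatment more than twice. So it can be filled, by Hall's theorem.

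After $e$ rows, each column has degree $c_2$ in $H$. Let $L(t)$ be the set of rows $i>e$ with $t\in\beta_i$. The degree of $t$ is
$$\rho_2-e-\sum_{i\le e}\beta_i(t)=|L(t)|\ge\rho_1-e\ge c_2 .$$
Apply Lemma 3.2 (b), and put $t$ in cell $(i,j)$ if the edge $(j,t)$ gets colour $i$. Now column $j$ has content $\gamma_j$, while row $i$ has content $S+\beta_i$ for $i\le e$ and $\beta_i$ for $i>e$. Apply the transposed form of Lemma 4.1. $\Box$

**Notation 4.2** For a set $I$ of $c_1$ rows, put $\sigma_t=\beta_I(t)-\kappa$. For an integer $0\le z<v$, put $p=c_2+z$ and $q=v-z$. For a set $J$ of $p$ columns, let $g_t$ be the number of the $q$ columns $j\notin J$ with $t\notin\gamma_j$. Thus $g_t=q-\rho_2+\gamma_J(t)$.

**Lemma 4.4** *There is a solution if either of the following holds.*

*(a) For some $z$, $I$ and $J$, we have $-z\le\sigma_t\le g_t$ and $\gamma_J(t)\le c_1$ for all $t$.*

*(b) For some $I$ and integers $z,g\ge0$ with $z+g\le e$ and $z+2g<v$, we have $-z\le\sigma_t\le gx+1$ for all $t$.*

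**Proof :** In both parts we use Lemma 4.2. Condition (4.1) is just $\sigma_t\ge-z$. Once the sets $\gamma_j$, $j\in J$, have been placed in the rows of $I$, the number of copies of $t$ still needed in those rows is
$$c_1+\beta_I(t)-\gamma_J(t)=q+\sigma_t-g_t. \tag{4.4}$$

(a) Spread the $\gamma_j$, $j\in J$, over $I$. No row receives a treatment twice. Spread what the rows still need over the other $q$ columns. By (4.4), no column receives a treatment twice.

(b) Let $J$ be any $p$ columns. By cutting a cyclic list of the treatments into pieces, choose $c_1$-sets $D_1,\dots,D_g$ such that each $t$ lies in at least $\lfloor gx\rfloor$ of them. With $D=\sum_sD_s$, we have $D(t)\ge\sigma_t-1$.

Spread the sets $\gamma_j$ ($j\in J$) and $D_1,\dots,D_g$ together over $I$. There are $p+g\le c_1$ sets, so no row receives a treatment twice. Enter only the $\gamma_j$ in the array. Row $i$ then needs a multiset $F_i$ of size $q$, which includes the $g$ treatments assigned to it from the $D_s$.

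We label the members of each $F_i$ by $1,\dots,q$. The member assigned from $D_s$ gets label $q-g+s$. The remaining members of the $F_i$ are spread over the labels $1,\dots,q-g$. By (4.4), the total multiplicity of $t$ among these remaining members is
$$q+\sigma_t-g_t-D(t)\le q+1-g_t\le2(q-g).$$
So no label is carried by more than two copies of $t$. If some label is carried by two copies, then that label is at most $q-g$. Moreover $q+1-g_t>q-g$ in that case, so that $g_t\le g$.

Form a bipartite multigraph with $X=I$ and with two vertices $t',t''$ in $Y$ for each treatment $t$. Each copy of $t$ in $F_i$ is an edge at $i$. For each label, the first copy of $t$ carrying it goes to $t'$ and the second, if any, goes to $t''$. Put
$$L(t')=\{j: j\notin J\},\qquad L(t'')=\{j\notin J:t\in\gamma_j\}.$$
Then $|L(t')|=q$, and $|L(t'')|=q-g_t\ge q-g$ whenever $t''$ has an edge. So the labels serve as $\phi$ in Lemma 3.2 (a). The resulting colouring places each $F_i$ in the columns outside $J$, and column $j$ receives $t$ at most $1+\gamma_j(t)$ times. $\Box$

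**Proof of Theorem 4.2 :** By Lemma 4.3 we may assume $c_2<3v/5$. Choose $I$ and $J$ independently and uniformly at random, with $z$ as specified below. Then
$$E\sigma_t=0,\qquad E\gamma_J(t)=px,\qquad Eg_t=q(1-x).$$
The parameters of Lemma 3.3 for $\sigma_t$ and for $\gamma_J(t)$ (or $g_t$) are, respectively,
$$\tau=\frac{x(v+1)}{1+x},\qquad \tau'=\frac{p(q+1)}{b_2}.$$

**Case 1: $v\ge120$ and $x>5/6$.** Here $e>7v/30$. Put $u=7v/(30(1+x))$, $g=\lfloor u\rfloor$ and $z=\lfloor xu\rfloor$. Then $z+g<e$ and $z+2g<v$. If the bounds on $\sigma_t$ in Lemma 4.4 (b) fail, then $|\sigma_t|>xu$. Now
$$\frac{2(xu)^2}{\tau}=\frac{49}{450}\cdot\frac{x}{1+x}\cdot\frac{v^2}{v+1}\ \ge\ \frac{49}{450}\cdot\frac5{11}\cdot\frac{120}{121}\,v>\frac v{21}.$$
So the probability of failure for some $t$ is at most $2v\exp(-v/21)<1$.

**Case 2: $v\ge120$ and $x\le5/6$.** Put $z=\min(\kappa,\lfloor v/9\rfloor)\ge1$. We have
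$$\tau\le\tfrac5{11}(v+1)<0.46v,\qquad \tau'\le\frac{(b_2+1)^2}{4b_2}<\tfrac25v+1<0.41v .$$
Both $\exp(-v/20)$ and $\exp(-\sqrt{v/2})$ are less than $1/(3v)$. So it suffices to bound by one of these the probability of each of the three ways in which Lemma 4.4 (a) can fail at a given $t$.

(i) $\sigma_t<-z$. This is impossible if $z=\kappa$. Otherwise it implies $\sigma_t<-v/9$, and $2(v/9)^2/\tau>v/20$.

(ii) $\sigma_t>g_t$. Then $\sigma_t-g_t$ exceeds its mean by more than $q(1-x)\ge4v/27$, and $2(4v/27)^2/(0.87v)>v/20$.

(iii) $\gamma_J(t)>c_1$. The deviation exceeds $x(v-p)$. Since $p<\rho_2$ and $q+1\le v$, we have $\tau'<c_1$. So the probability is at most $\exp(-\theta)$, where
$$\theta=2c_1(1-p/v)^2\ge2x\big(\tfrac89-\min(x,\tfrac35)\big)^2v .$$
The function $2x(\frac89-x)^2$ is log-concave on $[\frac1{20},\frac35]$ and exceeds $\frac1{20}$ at both ends. Hence $\theta>v/20$ whenever $x\ge1/20$. If $x<1/20$, then $\theta>c_1$. As the $\gamma_j$ form a 2-design with $c_1\ge2$, Lemma 2.1 gives $v-1\le(c_1+\kappa)(c_1-1)$. Therefore $c_1>\sqrt{v/2}$, as required.

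**Case 3: $v<120$.** By Lemma 2.1, $v-1$ divides both $(c_1+\kappa)(c_1-1)$ and $(c_2+\kappa)(c_2-1)$. By Lemma 6.1, $(v,c_1,c_2)$ is $(21,14,9)$ or $(91,35,26)$. Take $z=e$, so that $p=c_1$ and (iii) is impossible.

For $v=21$ we have $\tau=8.8$ and $\tau'<8$. Events (i) and (ii) require deviations of at least $6$ and $19/3$. So their total probability is less than $\exp(-8)+\exp(-4)<1/21$.

For $v=91$ we have $\tau,\tau'<26$, and the deviations are at least $10$ and $50$. So the total probability is less than $2\exp(-7)<1/91$.

Thus Lemma 4.4 applies to some choice of $I$ and $J$ in every case. $\Box$

## 5 Multi-way designs

In this section the irregular factors are numbered $1,\dots,h$. We write $w$ for the product of the numbers of levels of the regular factors, with $w=1$ if there are none.

### 5.1 Existence

**Theorem 5.1** *For $1\le l\le m$, let $N_l$ be an even $v\times b_l$ matrix with column sums $n/b_l$. There is a design with incidence matrices $N_1,\dots,N_m$ in each of the following cases.*

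*(a) Every $N_l$ is balanced.*

*(b) Every irregular factor has at least $v$ levels, and either $m\ge3$, or $b_1=b_2$, or $\max(b_1,b_2)\ge2v$.*

We first deal with the irregular factors, allowing several units in a cell.

**Lemma 5.1** *Let $h,w\ge1$ with $(h,w)\ne(2,1)$, let $b_1,\dots,b_h\ge v$, and let $n=wb_1\cdots b_h$. Suppose $v$ divides $n$ but none of the $n/b_l$. Then any even $v\times b_l$ matrices $N_l$ with column sums $n/b_l$ are the incidence matrices of an allocation with $w$ units in each cell of the $b_1\times\cdots\times b_h$ grid.*

**Proof :** We use induction on $h$, the case $h=1$ being trivial. Let $h\ge2$, and write $b_h=av+c$ with $0\le c<v$. If $c=0$, then $v$ divides $n/b_1$. If $c=1$, then $v$ divides $n/b_h$. So $2\le c<v$.

Put $B=b_1\cdots b_{h-1}$. For $l<h$, subtract the integer $waB/b_l$ from every entry of $N_l$. This integer is at most $\lfloor n/(vb_l)\rfloor$, so the result is an even matrix. Its column sums are $wcB/b_l\equiv n/b_l\pmod v$, and $wcB\equiv n\equiv0\pmod v$. Since $wc\ge2$, the induction hypothesis gives an allocation with these reduced matrices, having $wc$ units in each of the $B$ cells.

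Deal the content of each cell cyclically, with equal treatments adjacent, into $w$ multisets of size $c$. This gives $wB$ multisets $\beta_i$, in which all treatments occur equally often. Consider the $wB\times b_h$ array problem with rows $aS+\beta_i$ and with columns given by $N_h$.

If $h\ge3$, then $wB\ge v^2\ge3v$, and Theorem 4.1 (c) applies. If $h=2$, then $w\ge2$ and $wB\ge2v$. Moreover, the entries of the reduced $N_1$ are at most $\lceil wc/v\rceil\le w$, so the $\beta_i$ are sets and Theorem 4.1 (b) applies.

Take a solution. Give its $(i,j)$th entry level $j$ of factor $h$, and the levels of the other factors belonging to the cell from which $\beta_i$ came. For $l<h$, each level of factor $l$ corresponds to $wB/b_l$ rows. The summands $aS$ in these rows restore what was subtracted from $N_l$. $\Box$

**Proof of Theorem 5.1 :** The row sums of the $N_l$ equal $r$, so $r$ is an integer. In both cases every irregular factor has at least $v$ levels, by Lemma 2.1 in case (a).

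If $(h,w)=(2,1)$, then $m=2$ and neither side is divisible by $v$. Transpose if necessary so that $b_1\ge b_2$. If $b_1=b_2$ or $b_1\ge2v$, apply Theorem 4.1. Otherwise we are in case (a), and Theorem 4.2 applies.

If $(h,w)\ne(2,1)$, Lemma 5.1 gives an allocation for the irregular factors with $w$ units per cell. When $h=0$, we start instead from one cell with content $rS$. Now add the regular factors one at a time. For a regular factor $l$, the matrix $N_l$ is constant with entry $r/b_l$, and $b_l$ divides the current cell size. Regard the units as edges joining cells to treatments, and apply Lemma 3.1 with the $b_l$ levels as colours. Each cell is split equally among the levels, and each treatment meets each level $r/b_l$ times. The earlier incidence matrices are unchanged. $\Box$

**Corollary 5.1** *Let $k_l$ be the remainder of $n/b_l$ modulo $v$.*

*(a) A $b_1\times\cdots\times b_m$ YHR with $v$ treatments exists if and only if $v$ divides $n$ and, for each irregular factor $l$, there is a 2-design on $v$ points with $b_l$ blocks of size $k_l$.*

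*(b) For each $v$ there is a number $b(v)$ with the following property. If $b_l\ge b(v)$ for all irregular factors, then the YHR exists if and only if $v$ divides $n$ and $v(v-1)$ divides $b_lk_l(k_l-1)$ for all $l$.*

**Proof :** Part (a) follows from Theorem 5.1 (a) and Lemma 2.1. For (b), note that $v\mid n$ implies $v\mid b_lk_l$, so the stated conditions are the usual divisibility conditions for these 2-designs. They are trivially sufficient if $k_l=1$. For fixed $v$ and $k\ge2$ they are sufficient for all large $\lambda$, by Wilson (1973). $\Box$

**Remark 5.1:** A square array whose rows and columns together form a balanced block design is a pseudo-Youden design (Cheng 1981). By Theorem 5.1 (b), for $b\ge v$ a $b\times b$ pseudo-Youden design exists exactly when some balanced block design with $2b$ blocks of size $b$ can be divided into two equireplicate halves.

**Remark 5.2:** The bound $b_l\ge v$ in Theorem 5.1 (b) cannot be dropped: no $2\times2$ array has $\{1,2\},\{3,4\}$ both as its rows and as its columns. Nor can complete crossing be weakened to pairwise orthogonality of the blocking factors, because some Latin squares have no orthogonal mate. We make no claim for the nearly orthogonal set ups of Bagchi and Bagchi (2020).

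### 5.2 Optimality

**Theorem 5.2** *Let $d^*$ be a YHR with $m\ge3$. In the class of all connected designs with the same set up and the same number of treatments, the following hold.*

*(a) If $v\ne4$, then $d^*$ is D-optimal and $\Phi_p$-optimal for every $p>0$.*

*(b) If $v=4$, then $d^*$ is $\Phi_p$-optimal for every $p\ge1$.*

*In particular, $d^*$ is always A-optimal.*

We follow Kiefer's method of bounding the diagonal of $C_d$. It works for unequal sides because there are few irregular factors.

**Lemma 5.2** *Suppose a YHR exists, with $m\ge3$ and $h\ge2$. Put $\epsilon=(b_1+\cdots+b_h)/n$. If $v=4$, then $h=2$, $w$ is odd and $b_1\equiv b_2\equiv2\pmod4$. If $v\ne4$, then*
$$v-2-v\epsilon\ge\sqrt{2(h-1)(v-1)}. \tag{5.1}$$

**Proof :** For each irregular factor $l$, choose a prime which divides $v$ to a higher power than it divides $n/b_l$. Since $v\mid n$, this prime divides $b_l$. If $k$ factors choose the same prime $\pi$, then $\pi^{k-1}$ divides each of the corresponding $n/b_l$, and so $\pi^k\mid v$. Hence $v$ has at least $h$ prime factors, counted with multiplicity. In particular $v\ge2^h$. If $v=4$, then $h=2$, both $b_1$ and $b_2$ are even, and neither $wb_1$ nor $wb_2$ is divisible by $4$. This gives the first assertion.

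Let $v\ne4$. Since $b_l\ge v$ for $l\le h$, we have $v\epsilon\le h/(wv^{h-2})$.

If $h=2$, then $w\ge2$ and $v\epsilon\le1$. This gives (5.1) for $v\ge8$. For $v=6$ the chosen primes are $2$ and $3$, and neither divides $w$. So $v\epsilon\le2/5$, and (5.1) holds again.

If $h\ge3$, then $v\epsilon\le3/8$. Also $(v-\frac{19}8)^2\ge(v-1)(v-\frac{15}4)$ and $v-\frac{15}4\ge2^h-\frac{15}4\ge2(h-1)$. $\Box$

**Proof of Theorem 5.2 :** Let $\psi_l$ be the piecewise linear convex function which agrees with $y^2$ at the multiples of $b_l$. Then $\psi_l(y)\ge y^2$, and the one-sided derivatives of $\psi_l$ at $y$ differ from $2y$ by at most $b_l$. For any design $d$, we have $b_l\sum_jN_l(t,j)^2\ge\psi_l(r_t)$, with equality if the entries in row $t$ of $N_l$ differ by at most $1$. So (2.1) gives
$$C_d(t,t)\le G(r_t),\qquad\text{where } G(y)=y+\frac{h-1}{n}y^2-\frac1n\sum_{l\le h}\psi_l(y)\le y-\frac{y^2}n. \tag{5.2}$$
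The matrix $C_{d^*}$ is completely symmetric with diagonal $G_0=G(r)$. So its $v-1$ non-trivial eigenvalues all equal $\mu^*=vG_0/(v-1)$.

Let $d$ be connected. If $h\le1$, then $G$ is concave, so $\sum\mu_i\le(v-1)\mu^*$ and all the claims follow from Jensen's inequality.

Let $h\ge2$. No $b_l$ with $l\le h$ divides $r$, so $G_1=G'(r)$ exists. By the convexity of the $\psi_l$,
$$G(r+u)\le G_0+G_1u+(h-1)u^2/n. \tag{5.3}$$

(a) On $[0,r]$ we have $G'\ge1-2/v-\epsilon>0$. So $0<G\le G_0\le n(v-1)/v^2$ on $(0,r]$. By (5.1),
$$2(h-1)G/n\le (G')^2\quad\text{on }(0,r]. \tag{5.4}$$
Between its break points $G''=2(h-1)/n$, and at each break point $G'$ jumps downwards. Hence $\log G$ is concave on $(0,r]$. Writing $s=G_1u/G_0$, we obtain
$$G(r+u)\le G_0\exp(s)$$
for $-r<u\le0$. The same bound holds for $u\ge0$, since (5.3) and (5.4) give $G(r+u)\le G_0(1+s+s^2/2)$.

As $\sum_t(r_t-r)=0$, it follows that $\prod_tC_d(t,t)\le G_0^v$. Lemma 3.4 with $f=-\log$ gives $\prod\mu_i\le(\mu^*)^{v-1}$. The $\Phi_p$-optimality follows by the inequality of the arithmetic and geometric means.

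(b) By Lemma 5.2, $r/b_1$ and $r/b_2$ are halves of odd integers, and $b_1,b_2\ge6$. Hence $r\ge\frac32\max(b_1,b_2)$, so that $r^2\ge b_1^2+b_2^2$. Also
$$G_0=\frac{3n}{16}-\frac{b_1^2+b_2^2}{4n}>0,\qquad G_1=\frac12 .$$
Put $s=u/(2G_0)$. We claim that $(1-s)G(r+u)\le G_0$ whenever $s<1$.

If $u\ge-r/2$, then $4G_0(1-s)=4G_0-2u\le n$. So (5.3) gives
$$(1-s)G(r+u)\le G_0+u^2\Big(\frac{1-s}n-\frac1{4G_0}\Big)\le G_0 .$$
If $u<-r/2$, then the last inequality in (5.2) gives
$$G(r+u)\le G_0(1+s)+\frac{b_1^2+b_2^2-4u^2}{4n}\le G_0(1+s),$$
and the claim follows again.

Thus $1/C_d(t,t)\ge(1-s_t)/G_0$, where $s_t=(r_t-r)/(2G_0)$; this is trivially true when $s_t\ge1$. Sum over $t$ and apply Lemma 3.4 with $f(y)=1/y$. We get $\sum\mu_i^{-1}\ge(v-1)/\mu^*$. The power mean inequality gives the result for all $p\ge1$. $\Box$

Kiefer showed that a $6\times6$ GYD with four treatments is not D-optimal. This exception persists in every dimension.

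**Theorem 5.3** *For every $m\ge2$ there is an $m$-way YHR with $v=4$ which is not D-optimal.*

**Proof :** Take $b_l=3$ for $l\ge3$, so that $w=3^{m-2}$, and take $b_1=b_2=6w$. Then $r=9w^3$ and $k_1=k_2=2$. A YHR exists by Corollary 5.1 (a), using $w$ copies of each pair of treatments. With $\delta=w/r\le1/9$, its three eigenvalues equal $r(1-6\delta^2)$.

For a competitor, start with a $6w\times6w$ grid having $w$ units per cell. Delete a transversal from a Latin square on the treatments $2,3,4$, and place $2w$ copies of what remains along the diagonal. The unfilled units form a regular bipartite multigraph of degree $6w^2-2$, which is divisible by $4$. Fill them by Lemma 3.1, with the four treatments as colours. The replications are $r(1-3\delta)$ for treatment $1$ and $r(1+\delta)$ for the others. They are multiples of $w$, so the three-level factors can be added orthogonally to the treatments, as in the proof of Theorem 5.1.

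By (2.1), the eigenvalues of this design are $r(1-3\delta)(1+\delta)$ once and $r(1+\delta-6\delta^2)$ twice. Finally,
$$(1-3\delta)(1+\delta)(1+\delta-6\delta^2)^2-(1-6\delta^2)^3=\delta^3(4-15\delta-36\delta^2+108\delta^3)>0.\qquad\Box$$

## 6 Appendix

**Lemma 6.1** *Let $0<c_2<c_1<v<120$ be integers such that $\kappa=c_1c_2/v$ is an integer. If $v-1$ divides $(c_1+\kappa)(c_1-1)$ and $(c_2+\kappa)(c_2-1)$, then $(v,c_1,c_2)$ is $(21,14,9)$ or $(91,35,26)$.*

**Proof :** Since $\kappa\equiv c_1c_2\pmod{v-1}$, the hypothesis says that
$$v-1\ \text{ divides }\ c_1(c_1-1)(c_2+1)\ \text{ and }\ c_2(c_2-1)(c_1+1). \tag{6.1}$$
Let $P$ be an odd prime power dividing $v-1$. According as $c_2+1$ is or is not coprime to $P$, we find that
$$c_1,c_2\in\{0,1\}\pmod P\qquad\text{or}\qquad c_1\equiv c_2\equiv-1\pmod P. \tag{6.2}$$
Suppose $2^a$ divides $v-1$, with $a\ge1$. If $4\nmid c_2+1$, then $2^{a-1}\mid c_1(c_1-1)$. Otherwise $2^{a-1}\mid c_1+1$. The same holds with the suffixes interchanged.

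Call $c$ *admissible* if $0<c<v$, $\gcd(c,v)>1$, and $c\equiv0$ or $\pm1$ modulo each such $P$ and each such $2^{a-1}$. As $v\mid c_1c_2$, both $c_1$ and $c_2$ are admissible.

Write $v=\pi y$, where $\pi$ is the largest prime factor of $v$. One of $c_1,c_2$ equals $\pi j$ with $0<j<y$, so $v$ is composite. Since $y\cdot\pi j\equiv j\pmod{v-1}$, every $P$ divides $j$, $y-j$ or $y+j$. Hence $P<2y$. This leaves the following values of $v$.

| $v$ | admissible $c$ | $v$ | admissible $c$ |
|---|---|---|---|
| 4 | 2 | 49 | 7 |
| 8 | 6 | 56 | 10, 21, 34, 44, 54 |
| 9 | 3 | 64 | 8, 28, 36, 62 |
| 16 | 4, 6, 10, 14 | 65 | none |
| 21 | 6, 9, 14, 15 | 78 | 21, 22, 34, 56, 76 |
| 25 | 5, 15, 20 | 81 | 9, 15, 24, 39 |
| 27 | 12 | 85 | 15, 20, 34, 35, 50, 55, 70 |
| 32 | 30 | 91 | 26, 35 |
| 33 | 15 | 96 | 20, 39, 56, 75, 76, 94 |
| 36 | 6, 14, 15, 20, 21, 34 | 100 | 10, 44, 45, 54, 55, 98 |
| 40 | 12, 14, 25, 26, 38 | 105 | 12, 25, 27, 39, 40, 51, 65, 77, 91 |
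| 45 | 10, 12, 21, 33 | | |

A product of two distinct admissible numbers is divisible by $v$ only for $v=21,25,85,91$. Condition (6.2) then leaves $(21,14,9)$, $(25,20,5)$, $(85,55,34)$ and $(91,35,26)$. The second violates (6.1) modulo $8$, and the third violates it modulo $4$. $\Box$
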